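# Optimal Gains over the Elementary Algorithms for Unbalanced Maximum Graph Partitioning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAX-k-VERTEX-COVER, MAX-k-DENSE-SUBGRAPH, MAX-k-UNCUT and MAX-k-DIRECTED-UNCUT when one side of the partition is a small constant fraction s of the vertices. In this range the semidefinite method of Jäger and Srivastav (2005) does not improve on elementary algorithms. We determine how much can be gained as s → 0. Put L = ln(1/s). For MAX-k-VERTEX-COVER with k = (1−s)n we obtain the factor 1 − s² + (κ−o(1))s⁴L², where κ = 6.176…, and show that κ is optimal under the Unique Games Conjecture. For MAX-k-DENSE-SUBGRAPH with k = (1−s)n the gain is (2−o(1))s ln L/L. For the two uncut problems with k = sn it has order s^{3/2} and s²L/ln L, respectively. Under the Small-Set Expansion Hypothesis, the constant 2 and these two orders are optimal.

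**Keywords:** maximum graph partitioning, approximation threshold, semidefinite programming, small-set expansion

## 1. Introduction

Let $G=(V,E)$ be a directed graph without loops on $n$ vertices, with non-negative weights $\omega_{ij}$ of sum 1. Write $\omega(A,B)$ for the weight of the edges from $A$ to $B$. Fix a rational $\sigma=k/n$, and put
$$s=\min\{\sigma,1-\sigma\},\qquad L=\ln(1/s).$$
Each problem below asks for a set $S$ of $k$ vertices. We describe it through the smaller side $T$ of the partition, so $|T|=sn$. The objective is to maximize $1-\mathrm{loss}(T)$.

- MAX-k-VERTEX-COVER, $\sigma$ near 1: here $T=V\setminus S$ and $\mathrm{loss}(T)=\omega(T,T)$.
- MAX-k-DENSE-SUBGRAPH, $\sigma$ near 1: here $T=V\setminus S$ and $\mathrm{loss}(T)=\omega(T,V)+\omega(V,T)-\omega(T,T)$.
- MAX-k-UNCUT, $\sigma$ near 0: here $T=S$ and $\mathrm{loss}(T)=\omega(T,V\setminus T)+\omega(V\setminus T,T)$.
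- MAX-k-DIRECTED-UNCUT, $\sigma$ near 0: here $T=S$ and $\mathrm{loss}(T)=\omega(T,V\setminus T)$.

For the last two problems, $\sigma$ and $1-\sigma$ are equivalent.

Feige and Langberg (2001), Halperin and Zwick (2002), Han et al. (2002) and Jäger and Srivastav (2005) treated these problems by semidefinite programming. In each of the four ranges above, the best factor in the tables of Jäger and Srivastav eventually becomes an elementary one. It is $\sigma$ for MAX-k-DENSE-SUBGRAPH, and the factor of a random set for the other three problems. Raghavendra and Tan (2012) later obtained much better constants for cardinality-constrained problems. Those constants are smaller than 1, so the elementary factors overtake them as $s\to0$.

Table 1 shows how far the elementary factors are from the truth.

*Table 1.* The best possible additive gain as $s\to0$. The algorithms are unconditional. Optimality uses the Unique Games Conjecture (UGC) or the Small-Set Expansion Hypothesis (SSEH).

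| Problem | Prev. factor | Optimal gain | Assumption |
|---|---|---|---|
| MAX-k-VERTEX-COVER | $1-s^2$ | $(6.176\ldots+o(1))\,s^4L^2$ | UGC |
| MAX-k-DENSE-SUBGRAPH | $1-s$ | $(2+o(1))\,s\ln L/L$ | SSEH |
| MAX-k-UNCUT | $1-2s+2s^2$ | $\Theta(s^{3/2})$ | SSEH |
| MAX-k-DIRECTED-UNCUT | $1-s+s^2$ | $\Theta(s^2L/\ln L)$ | SSEH |

A proof of the UGC was announced by OpenAI in 2026 (see Xie, 2026). Given that result, the first row is an NP-hardness statement.

The closest earlier work on the first row is that of Austrin and Stanković (2019). They gave a hardness curve for all $\sigma$, which numerically matches the algorithm of Raghavendra and Tan for small $\sigma$. Near $\sigma=1$ it leaves room for a gain of $(2+o(1))s^3L$. We show that it is not the true curve there.

For the other rows, the theorem of Raghavendra et al. (2012) gives an upper bound of order $s\ln L/L$ on the gain when applied directly; see also Gandhi and Kortsarz (2015). For the two uncut problems this is too large by a power of $s$. The general hardness theorem of Ghoshal and Lee (2023) loses a factor of order $L^2$ in the ratio, so it does not apply to ratios near 1.

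Our algorithm for MAX-k-VERTEX-COVER needs only the relaxation and the random size adjusting used by Jäger and Srivastav. In their analysis, fluctuations in the size of the rounded set are a cost. In ours, the variance of this size is the source of the gain. They asked whether other roundings or better parameters would give more. For this problem, under the UGC, no efficient method improves the leading term of our gain.

All our results are asymptotic in $s$. We do not compute numerical factors for particular values of $\sigma$.

## 2. The algorithm

Write $\mu(T)=|T|/n$, and let $E_i$ denote the average over vertices. Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. Define $a(t)$ by $\bar\Phi(a(t))=t$.

**Algorithm** *Unbalanced Partitioning*

1. *Relaxation.* Find a unit vector $v_0$ and vectors $v_i$, $i\in V$, such that $p_i=v_0\cdot v_i$ and $p_{ij}=v_i\cdot v_j$ satisfy
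$$p_{ii}=p_i,\qquad 0\le p_{ij}\le\min\{p_i,p_j\},\qquad E_i\,p_i=s .$$
Their value $c$ is obtained from the loss by replacing $1[i\in T]$ with $p_i$ and $1[i,j\in T]$ with $p_{ij}$. For a small constant $\zeta>0$, we require
$$c\le\min_{|T|=sn}\mathrm{loss}(T)+\zeta,\qquad E_{i,j}|p_{ij}-p_ip_j|\le\zeta. \tag{1}$$

2. *Elementary candidates.* Take a random set of $sn$ vertices. Also take the $sn$ vertices of smallest weighted degree (out-degree for MAX-k-DIRECTED-UNCUT).

3. *Randomized rounding.* Let $g$ be a standard Gaussian vector. Put $w_i=v_i-p_iv_0$ and $g_i=g\cdot w_i/\|w_i\|$. If $w_i=0$, let $g_i$ be an independent standard normal variable. *Rounding with probabilities* $t_i$ means forming the set $\{i:g_i\ge a(t_i)\}$.
   - For MAX-k-VERTEX-COVER, put $u_i=(v_i+\sqrt s\,e_i)/\sqrt{p_i+s}$, where the $e_i$ are orthonormal vectors in new dimensions. Form $\{i:g\cdot u_i\ge a(sL)\}$.
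   - For MAX-k-DENSE-SUBGRAPH and MAX-k-UNCUT, round with probabilities $p_i$.
   - For MAX-k-DIRECTED-UNCUT, use the roundings in Section 3.6.

4. *Size adjusting.* Bring the set to size $sn$ by inserting or deleting uniformly random vertices.

Repeat steps 2–4 polynomially often and return the best set.

For every fixed $\zeta$, a solution satisfying (1) can be found in polynomial time by conditioning in the Lasserre hierarchy (Raghavendra and Tan, 2012). The second condition in (1) is not used for MAX-k-VERTEX-COVER. Rounding with probabilities $p_i$ is also due to Raghavendra and Tan. Rounding unit vectors at a high threshold goes back to Karger et al. (1998).

We call an error *negligible* if, for fixed $s$, it can be made arbitrarily small by the choice of auxiliary constants such as $\zeta$ and by taking $n$ large. We omit such errors from the formulas. Instances of bounded size are solved exactly. In particular, a set of loss $x$ has approximation ratio at least $(1-x)/(1-c)$.

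## 3. Computation of the approximation factors

### 3.1. Main result

Put
$$\kappa=4\min_{z>0}\frac{e^z-1}{z^2}=6.176\ldots,$$
and let $z_0=1.593\ldots$ be the minimizer.

**Theorem 1 (Main Theorem).** *There are absolute constants $C_1,C_2>0$ with the following property. For every $\varepsilon\in(0,1)$ and every sufficiently small fixed rational $s$, the first factor below is achieved in expectation in polynomial time. Achieving the second is NP-hard under the stated assumption.*

*(a) MAX-k-VERTEX-COVER with $k=(1-s)n$, under the UGC:*
$$1-s^2+(\kappa-\varepsilon)s^4L^2,\qquad 1-s^2+(\kappa+\varepsilon)s^4L^2 .$$

*(b) MAX-k-DENSE-SUBGRAPH with $k=(1-s)n$, under the SSEH:*
$$1-s+(2-\varepsilon)\frac{s\ln L}{L},\qquad 1-s+(2+\varepsilon)\frac{s\ln L}{L} .$$

*(c) MAX-k-UNCUT with $k=sn$, under the SSEH:*
$$1-2s+C_1s^{3/2},\qquad 1-2s+C_2s^{3/2}.$$

*(d) MAX-k-DIRECTED-UNCUT with $k=sn$, under the SSEH:*
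$$1-s+C_1\frac{s^2L}{\ln L},\qquad 1-s+C_2\frac{s^2L}{\ln L}.$$

We analyze the algorithm in this section and prove hardness in Section 5. For standard normal variables $Z,Z'$ of correlation $\rho$, write
$$\Gamma_\rho(t,t')=\Pr[Z\ge a(t),\ Z'\ge a(t')],\qquad \Gamma_\rho(t)=\Gamma_\rho(t,t).$$
This function is non-decreasing in $\rho$, $t$ and $t'$. The hard instances for (b)–(d) come from the following lemma, proved in Section 4.

**Lemma 2 (Main Lemma).** *Assume the SSEH, and fix $\beta,\rho,r\in(0,1)$ and $\xi>0$. The input consists of finite probability spaces $X,Y$, a coupling $(x,y)$ of $X$ and $Y$, and a symmetric coupling $(y,y')$ of $Y$ with itself. It is NP-hard to distinguish the following cases.*

*YES: There are $X^*\subseteq X$ and $Y^*\subseteq Y$, of measures within $\xi$ of $1-(1-\beta)^{\rho^2}$ and $\beta$, such that*
$$\Pr[x\in X^*,\,y\notin Y^*]\le\xi,\qquad \Pr[y\in Y^*,\,y'\notin Y^*]\le(1-r)\beta+\xi .$$

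*NO: All $f:X\to[0,1]$ and $h:Y\to[0,1]$ satisfy*
$$E[f(x)h(y)]\le\Gamma_\rho(Ef,Eh)+\xi,\qquad E[h(y)h(y')]\le\Gamma_r(Eh)+\xi .$$

### 3.2. Two auxiliary lemmas

We use the standard estimates $a(t)\le\sqrt{2\ln(1/t)}$ and, for $t\le\frac12$, $\varphi(a(t))=\Theta(t\sqrt{\ln(1/t)})$. As $t\to0$, we have $a(t)^2\sim2\ln(1/t)$ and $\varphi(a(t))\sim t\,a(t)$.

**Lemma 3.** *Let $a=a(t)$, and let $H_j$ be the monic Hermite polynomials.*

*(a) $\Gamma_\rho(t)=t^2+\varphi(a)^2\sum_{j\ge1}H_{j-1}(a)^2\rho^j/j!$, and*
$$|\Gamma_\rho(t,t')-tt'|\le|\rho|\sqrt{t(1-t)t'(1-t')}.$$

*(b) For $0\le\rho<1$,*
$$\Gamma_{-\rho}(t)\ge t^{2/(1-\rho)},\qquad\Gamma_\rho(t)\le t^{2/(1+\rho)},\qquad \Gamma_\rho(t,t')\le tt'e^{2\rho\sqrt{\ln(1/t)\ln(1/t')}}.$$

*(c) For $0\le\rho\le1$, $\Gamma_\rho(t)\ge t\,\bar\Phi\big(a\sqrt{(1-\rho)/(1+\rho)}\big)$. If $t\le\frac12$, this is at least $t^2e^{\rho a^2/2}$.*

*(d) For $0\le\theta\le\pi$, $t-\Gamma_{\cos\theta}(t)\le\theta e^{-a^2/2}/(2\pi)$. For $t\le\frac12$ and $0<\epsilon\le1$,*
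$$t-\Gamma_{1-\epsilon}(t)=\Omega\big(t\min\{1,\sqrt{\epsilon\ln(1/t)}\}\big).$$

**Proof:** (a) Use the Hermite expansion of a half-line and the Cauchy–Schwarz inequality.

(b) The first bound is reverse hypercontractivity (Borell, 1982). Hypercontractivity (Nelson, 1973) gives $\Gamma_\rho(t,t')\le t^{1/(1+u)}t'^{\,1/(1+v)}$ for $u,v\ge0$ with $uv=\rho^2$. For the second bound take $u=v$. For the third use $1/(1+u)\ge1-u$, likewise for $v$, and optimize.

(c) Write $Z'=\rho Z+\sqrt{1-\rho^2}Z''$ and use $Z\ge a$. The last claim holds because $e^{x^2/2}\bar\Phi(x)$ is decreasing.

(d) The derivative of $\Gamma_\rho(t)$ in $\rho$ is the bivariate normal density at $(a,a)$. Hence
$$t-\Gamma_{\cos\theta}(t)=\frac1{2\pi}\int_0^\theta e^{-a^2/(1+\cos\psi)}\,d\psi .$$
This gives the upper bound. For the lower bound we may assume $\epsilon\ln(1/t)\le1$, by monotonicity. Then $\theta\ge\sqrt{2\epsilon}$, and the integrand is at least $e^{-a^2/2-1}$. □

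Let $\rho_{ij}$ be the correlation of $g_i$ and $g_j$, and put $\ell_{ij}=p_i+p_j-2p_{ij}$. Then $|p_i-p_j|\le\ell_{ij}$, $\|w_i\|^2=p_i(1-p_i)$ and $\|w_i-w_j\|^2\le\ell_{ij}$. For non-zero $w_i,w_j$ it follows that
$$1-\rho_{ij}\le\frac{\ell_{ij}}{2\|w_i\|\|w_j\|},\qquad 1-\rho_{ij}\le\frac{2\ell_{ij}}{p_i(1-p_i)}. \tag{2}$$

**Lemma 4.** *Suppose that $t_i(1-t_i)\le Cp_i(1-p_i)$ for all $i$, where $C$ depends only on $s$. Let $T$ be obtained by rounding with probabilities $t_i$. Then $\mu(T)$ has negligible variance. If $E_it_i=s$, size adjusting has a negligible effect on the expected loss.*

**Proof:** By Lemma 3(a), the events $i\in T$ and $j\in T$ have covariance at most $C|p_{ij}-p_ip_j|$. So the variance is at most $C\zeta$. Size adjusting moves each vertex with probability at most $|\mu(T)-s|/s$. □

### 3.3. MAX-k-VERTEX-COVER

A random set has expected loss at most $s^2$. If $c\ge7s^4L^2$, its ratio is at least $(1-s^2)(1+c)$, which suffices. So assume $c<7s^4L^2$.

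Put $t=sL$, and let $T$ be the set formed in step 3. For $i\ne j$ we have $0\le u_i\cdot u_j\le p_{ij}/s$. Lemma 3(a) gives
$$E[\mathrm{loss}(T)]\le t^2+tc/s\le t^2(1+7s^2L). \tag{3}$$
Define $W$ by $E[\mu(T)^2]=t^2(1+W)$. Thus $t^2W$ is the variance of $\mu(T)$.

**Lemma 5.** $W\ge(\kappa-o(1))s^2L^2$.

**Proof:** By Lemma 3(a),
$$W=\sum_{j\ge1}h_j\,E_{i,i'}(u_i\cdot u_{i'})^j,$$
where $h_j\ge0$, and $h_j\sim(2L)^j/j!$ for each fixed $j$. Moreover,
$$E_{i,i'}(u_i\cdot u_{i'})^j=\|E_i\,u_i^{\otimes j}\|^2\ge\big(E_i(u_i\cdot v_0)^j\big)^2 .$$

Put $x_i=\sqrt{2L}\,u_i\cdot v_0=\sqrt{2L}\,p_i/\sqrt{p_i+s}$. Fix $J\ge3$, and let $P_J(z)=\sum_{j=1}^Jz^j/j!$. By Cauchy–Schwarz,
$$(1+o(1))W\ge\sum_{j=1}^J\frac{(E_ix_i^j)^2}{j!}\ge\frac{\big(E_iP_J(\sqrt{z_0}\,x_i)\big)^2}{e^{z_0}-1}. \tag{4}$$

Let $\kappa_J=4\min_{z>0}P_J(z)/z^2$. The minimizers stay in a compact subset of $(0,\infty)$, so $\kappa_J\to\kappa$. We claim that, uniformly in $i$,
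$$P_J(\sqrt{z_0}\,x_i)\ge(1-o(1))\,\frac{\kappa_Jz_0}{4}\cdot2Lp_i .$$
If $p_i\ge sL$, this follows from $x_i^2\ge2Lp_i/(1+1/L)$. If $p_i<sL$, then $x_i\ge p_i/\sqrt s$, and the linear term of $P_J$ alone is large enough.

Insert the claim in (4), and use $E_ip_i=s$ and $e^{z_0}-1=\kappa z_0^2/4$. We obtain $W\ge(\kappa_J^2/\kappa-o(1))s^2L^2$. Since $J$ is arbitrary, the lemma follows. □

By Chebyshev's inequality, $\Pr[\mu(T)<s]\le4W$. Therefore
$$E\big[\mu(T)^2\,1[\mu(T)\ge s]\big]\ge t^2(1+W-4W/L^2).$$
Put $b=1-(\kappa-\varepsilon/2)s^2L^2$. Together with (3) and Lemma 5, this gives, for small $s$,
$$E\big[(b\,\mu(T)^2-\mathrm{loss}(T))\,1[\mu(T)\ge s]\big]\ge\varepsilon t^2s^2L^2/4 .$$
The random variable on the left is at most 1. So, with probability bounded below independently of $n$, we have both $\mu(T)\ge s$ and $\mathrm{loss}(T)\le b\mu(T)^2$.

Size adjusting then keeps any two given vertices with probability at most $(s/\mu(T))^2$. The resulting expected loss is at most $bs^2$. This proves the algorithmic part of Theorem 1(a).

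### 3.4. MAX-k-DENSE-SUBGRAPH

Put $\gamma=(2-\varepsilon/2)\ln L/L$. Since $c\le2s$, it suffices to reach loss at most $c+s(1-\gamma)$. Define
$$P=\sum\omega_{ij}(p_i+p_j),\qquad D=\sum\omega_{ij}\ell_{ij},$$
so that $c=(P+D)/2$.

Let $P_0$ be the sum of the $sn$ smallest weighted degrees. Then $P_0\le\min\{2s,P\}$, and the corresponding set has loss at most $P_0$. If this set fails, then
$$(2s-P_0)+(P-P_0)+D<2s\gamma .$$
All three terms are non-negative. We may therefore assume $D<2s\gamma$ and $|P-2s|<2s\gamma$.

Put $\gamma'=(2-\varepsilon/4)\ln L/L$. Call an edge *good* if $\ell_{ij}\le\gamma'(p_i+p_j)$ and $p_i+p_j\ge s/L$. The other edges contribute at most $2s\gamma/\gamma'+s/L$ to $P$. So the good edges contribute $\Omega(\varepsilon s)$.

Consider a good edge, and let $p=\min\{p_i,p_j\}$. Then $p_i\sim p_j$ and $p\ge s/(3L)$. If $p\ge2/3$, both ends are selected with probability at least $1/3$. Otherwise (2) gives $1-\rho_{ij}\le(1+o(1))\gamma'/(1-p)$. The function $\ln(1/p)/(1-p)$ is decreasing, so it is at most $(1+o(1))L$. By Lemma 3(c), both ends are selected with probability at least
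$$p\,\bar\Phi\Big(\sqrt{(1+o(1))\gamma'L}\Big)=p\,L^{-1+\varepsilon/8-o(1)} .$$
Summing over good edges, we obtain for small $s$
$$E[\mathrm{loss}(T)]\le P-sL^{-1+\varepsilon/9}\le P-2s\gamma\le c+s(1-\gamma).$$
Lemma 4 completes the algorithmic part of Theorem 1(b).

### 3.5. MAX-k-UNCUT

Put $\gamma=c_0\sqrt s$, where $c_0$ is a small absolute constant. The normalized degrees $d_i=\frac n2(\omega(i,V)+\omega(V,i))$ have mean 1.

If $sn$ vertices have $d_i\le1-\gamma$, they form a set of loss at most $2s(1-\gamma)$. If $c\ge s\gamma$, a random set has ratio at least $(1-2s)(1+s\gamma)$. In either case we are done. So assume
$$c<s\gamma,\qquad E_i(d_i-1)_+=E_i(1-d_i)_+\le\gamma+s\le2\gamma .$$

Let $h(p)=p\ln(e/p)$. This function is increasing, concave and at most 1 on $[0,1]$. By (2), the angle between $w_i$ and $w_j$ is at most $\pi\sqrt{\ell_{ij}/(p_i(1-p_i))}$. By Lemma 3(d), the rounding separates $i$ and $j$ with probability at most
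$$|p_i-p_j|+2\big(p_i-\Gamma_{\rho_{ij}}(p_i)\big)\le\ell_{ij}+O\Big(\sqrt{\ell_{ij}h(p_i)}\Big).$$
If $w_i$ or $w_j$ is zero, the probability is $|p_i-p_j|$ and the final bound still holds. Furthermore, for small $s$,
$$\sum\omega_{ij}h(p_i)\le2E_i\,d_ih(p_i)\le2h(s)+4\gamma\le5\gamma .$$
Since $c=\sum\omega_{ij}\ell_{ij}$, Cauchy–Schwarz bounds the expected loss by $c+O(\sqrt{c\gamma})=O(c_0s)$. This is at most $s$ if $c_0$ is small. Lemma 4 completes the algorithmic part of Theorem 1(c).

### 3.6. MAX-k-DIRECTED-UNCUT

We use the parameters
$$\delta=\frac{112\ln L}{L},\qquad K=\frac1{100\delta},\qquad m=\frac s{\delta^2},$$
and we show a gain of $\Omega(Ks^2)$. Let $d_i=n\,\omega(i,V)$. As in Section 3.5, now with $\gamma=Ks$, an elementary candidate succeeds unless
$$c\le Ks^2,\qquad E_i(d_i-1)_+=E_i(1-d_i)_+\le2Ks. \tag{5}$$

Define the *profit* of a set by $\Pi(T)=\mu(T)-\mathrm{loss}(T)$. If $\mu(T)\le s$, size adjusting inserts each other vertex with probability at most $s-\mu(T)+2s^2$. The final expected loss is then at most $s-\Pi(T)+2s^2$. So it suffices to construct a random set with $E[\Pi(T)]\ge Ks^2$ whose measure is concentrated at a value at most $s$. In every case below, concentration follows from independence or from Lemma 4.

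The level sets of $p$ satisfy
$$\int_0^1\mathrm{loss}(\{i:p_i\ge\theta\})\,d\theta=\sum\omega_{ij}(p_i-p_j)_+\le c .$$
Hence there are level sets $A\supseteq A'$, with thresholds in $[m,2m]$ and $[1-2m,1-m]$ respectively, each of loss at most $c/m=o(s)$.

*Case 1: $\mu(A')\ge s/2$.*

We have $\mu(A')\le s/(1-2m)$. Delete each vertex of $A'$ independently with probability $2m$. By (5), this adds at most $2m\,\omega(A',V)\le2m(2s+2Ks)=o(s)$ to the expected loss. The expected profit is at least $s/3$.

*Case 2: $\mu(A')<s/2<\mu(A)$.*

Let $B=A\setminus A'$ and $\lambda_i=\ln(p_i/(1-p_i))$. Take
$$T=A'\cup\{i\in B:\lambda_i+\delta g_i\ge y\},$$
where $y$ is chosen so that $E[\mu(T)]=s/2$. A similar small perturbation of the biases was used for MAX-2-SAT by Charikar et al. (2009). Edges leaving $A$ or $A'$ cost $o(s)$, so only edges inside $B$ remain.

For such an edge $(i,j)$ put
$$b=(p_i-p_{ij})/m,\qquad D=\lambda_j-\lambda_i,\qquad D'=D+2b.$$
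Since $p_i,p_j\in[m,1-m]$ and $p_i-p_j\le mb$, we have $D'\ge0$. Next, $\ell_{ij}=2mb+p_j-p_i$. For $0\le D\le1$,
$$p_j-p_i=p_i(1-p_j)(e^D-1)\le2Dp_i(1-p_i).$$
Using (2) for $D\le1$, and $1-\rho_{ij}\le2$ for $D>1$, we get
$$1-\rho_{ij}\le4D'+8b. \tag{6}$$

Write $g_j=\rho_{ij}g_i-\sqrt{1-\rho_{ij}^2}\,Z$, with $Z$ standard normal and independent of $g_i$. Except with probability at most $s^2$, we have $g_i\le2\sqrt L$. In that event, (6) and $\delta\sqrt L\to0$ give
$$(\lambda_i+\delta g_i)-(\lambda_j+\delta g_j)\le Z':=3b-D'/2+\delta\sqrt{1-\rho_{ij}^2}\,Z .$$
The variance $v$ of $Z'$ is at most $\delta^2(8D'+16b)$. Thus $v+D'^2/4\le(D'/2+8\delta^2+b)^2$, and
$$E[Z'_+]\le3b+\tfrac12\Big(\sqrt{v+D'^2/4}-D'/2\Big)\le4(b+\delta^2).$$

Let $a_i=(y-\lambda_i)/\delta$ and $\phi_i=\varphi(\max\{a_i,0\})\le1$. Apart from the exceptional event, the edge can leave $T$ only if $a_i\le g_i<a_i+Z'/\delta$. Therefore
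$$\Pr[i\in T,\ j\notin T]\le s^2+4\phi_i(b/\delta+\delta).$$
Distinguishing whether $a_i\le2\sqrt L$, we see that $\phi_i\le O(\sqrt L)\Pr[i\in T]+s^2$. By (5),
$$\sum_{i,j\in B}\omega_{ij}\phi_i\le O(s\sqrt L)+2Ks\le3Ks .$$
So the expected loss inside $B$ is at most $s^2+4c/(m\delta)+12\delta Ks\le0.17s$. The expected profit is at least $s/4$.

*Case 3: $\mu(A)\le s/2$.*

Give the edge $(i,j)$ the *mass* $\omega_{ij}p_i$. The vertices outside $A$ contribute at least $s/2$ to $E_ip_i$, and they have $p_i<2m$. By (5), the edges starting outside $A$ have mass at least $s/2-4mKs\ge0.49s$.

*Case 3.1: The edges from $V\setminus A$ to $A$ have mass at least $s/8$.*

Start with $A$, and add each $i\notin A$ independently with probability $p_i/2$. The expected measure is at most $s$. The expected profit is at least
$$-\mathrm{loss}(A)+\tfrac12E_i\big[1[i\notin A]\,p_i(1-d_i)\big]+\frac s{16}\ge\frac s{16}-o(s).$$

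*Case 3.2: Otherwise.*

The edges inside $V\setminus A$ have mass at least $s/3$. Discard those with $p_i<s/10$ or $p_{ij}<p_i/2$. This removes mass at most $s/10+2c$. The remaining edges have mass at least $s/5$, and hence weight at least $s/(10m)\ge L^{-2}$. Each of them has $p_i,p_j\in[s/20,2m]$ and
$$\rho_{ij}\ge\frac{p_i/2-p_ip_j}{\sqrt{p_ip_j}}\ge\frac13\sqrt{\frac s{20m}}\ge\frac{8\ln L}L .$$

Round with $t_i=s$ if $p_i\in[s/20,2m]$, and with $t_i=0$ otherwise. By Lemma 3(c) and $a(s)^2\ge L$, each remaining edge lies inside $T$ with probability at least $s^2L^4$. Thus
$$E[\Pi(T)]=E_i\,t_i(1-d_i)+E[\omega(T,T)]\ge-2Ks^2+s^2L^2\ge Ks^2 .$$

This completes the algorithmic part of Theorem 1(d).

## 4. Proof of Main Lemma 2

We use the SSEH of Raghavendra and Steurer (2010) in the following equivalent form (Raghavendra et al., 2012). For all $\eta'>0$ and $M'\ge1$ there is $\delta<1/M'$ such that it is NP-hard to distinguish these cases for a regular undirected graph $H$.

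- YES: There is a set $S$ of measure $\delta$ such that a random step from a random vertex of $S$ leaves $S$ with probability at most $\eta'$.
- NO: For every set of measure in $[\delta/M',M'\delta]$, such a step stays in the set with probability at most $\eta'$.

Passing to unordered tuples of vertices is an idea from these two papers. The induction below follows the proof of Borell's noise stability theorem by Mossel and Neeman (2015) and De et al. (2016). We use small-set expansion to control the large increments.

### 4.1. An inequality for symmetric functions

A pair $(x,y)$ has *maximal correlation* at most $\rho$ if every function of $x$ and every function of $y$ have correlation at most $\rho$.

**Lemma 6.** *For $\rho,\tau,\xi\in(0,1)$ there are $M,\eta>0$ such that the following holds for all large $R$. Let $(x,y)$ have maximal correlation at most $\rho$, and suppose that*
$$\Pr[x\in A,\ y\in B]\le\eta/R\quad\text{whenever}\quad\Pr[x\in A],\ \Pr[y\in B]\le M/R. \tag{7}$$
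*Take $R$ independent pairs $(x_l,y_l)$. The first $R'=\lfloor(1-\tau)R\rfloor$ are copies of $(x,y)$. The others have the same marginals but independent components. Then all symmetric $[0,1]$-valued functions $f(x_1,\dots,x_R)$ and $h(y_1,\dots,y_R)$ satisfy*
$$E[fh]\le\Gamma_\rho(Ef,Eh)+\xi.$$

**Proof:** The function $F=\Gamma_\rho$ is 1-Lipschitz in each argument. At a cost of $\xi/2$, we may therefore assume that $f$ and $h$ take values in $[\xi/8,1-\xi/8]$. There $F$ is smooth. Constants in $O(\cdot)$ depend only on $\rho$ and $\xi$. Differentiation gives
$$F_{11}<0,\qquad F_{22}<0,\qquad F_{12}>0,\qquad F_{11}F_{22}=\rho^2F_{12}^2. \tag{8}$$

Let $f_l$ and $h_l$ be the conditional expectations given the first $l$ pairs. Fix $l\le R'$ and the first $l-1$ pairs. Then $\Delta=f_l-f_{l-1}$ and $\Delta'=h_l-h_{l-1}$ are mean-zero functions of $x_l$ and $y_l$, respectively.

The projections of $f-f_{l-1}$ onto the single variables $x_l,\dots,x_R$ are orthogonal. By symmetry they have equal norms. The same applies to $h$, and so
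$$E[\Delta^2],\ E[\Delta'^2]\le v:=1/(\tau R).$$

Fix a small $\theta>0$. Put $\Delta_0=\Delta\,1[|\Delta|\le\theta]$, and define $\Delta_0'$ likewise. Split the increment of $F$ into two one-variable differences and a mixed difference. For the one-variable differences, use Taylor's formula if the increment is at most $\theta$ in absolute value, and concavity otherwise. The mixed difference is always $O(|\Delta\Delta'|)$, and it equals $(F_{12}+O(\theta))\Delta\Delta'$ if both increments are small. We obtain
$$\begin{aligned}F(f_l,h_l)-F(f_{l-1},h_{l-1})\le{}&F_1\Delta+F_2\Delta'+\tfrac12F_{11}\Delta_0^2+F_{12}\Delta_0\Delta_0'+\tfrac12F_{22}\Delta_0'^2\\&+O\big(\theta(\Delta^2+\Delta'^2)+|\Delta\Delta'-\Delta_0\Delta_0'|\big).\end{aligned}$$

The linear terms have mean zero. Since $|E\Delta_0|,|E\Delta_0'|\le v/\theta$, the correlation bound gives
$$E[\Delta_0\Delta_0']\le\rho\|\Delta_0\|_2\|\Delta_0'\|_2+v^2/\theta^2.$$
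By (8), the quadratic terms have mean at most $O(v^2/\theta^2)$.

The term $|\Delta\Delta'-\Delta_0\Delta_0'|$ vanishes unless one increment exceeds $\theta$ in absolute value. If the other is at most $\theta^2$, the term is at most $\theta(\Delta^2+\Delta'^2)$. Take $M=1/(\tau\theta^4)$. By Chebyshev's inequality and (7), both increments exceed $\theta^2$ with probability at most $\eta/R$.

Summing over $l\le R'$ yields
$$E[F(f_{R'},h_{R'})]\le F(Ef,Eh)+O\Big(\frac\theta\tau+\eta+\frac1{R\tau^2\theta^2}\Big).$$
The error is below $\xi/2$ for suitable $\theta,\eta$ and large $R$. Finally, the remaining pairs have independent components, so
$$E[fh]=E[f_{R'}h_{R'}]\le E[F(f_{R'},h_{R'})].\qquad\square$$

### 4.2. The reduction

Put $\lambda=-\ln(1-\beta)$ and $R=\lceil\lambda/\delta\rceil$. Let $Y$ be the space of unordered $R$-tuples of independent random vertices of $H$. Define $X$ in the same way, but replace each entry independently by a symbol $\bot$ with probability $1-\rho^2$. Both spaces have polynomial size, and functions on them are symmetric functions of the entries.

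Form the two couplings as in Lemma 6, from the following pairs.

- For $(x,y)$: take a random edge of $H$, and replace its first end by $\bot$ with probability $1-\rho^2$.
- For $(y,y')$: with probability $r$ take a random edge of $H$, and otherwise take two independent vertices.

The random walk on $H$ is a contraction in $L^2$. So these pairs have maximal correlation at most $\rho$ and $r$, respectively. Choose $\tau$ small, then $M$ and $\eta$ to satisfy Lemma 6 for both correlations, then $M'$ large, and finally $\eta'$ small. Since $\delta<1/M'$, this also makes $R$ large.

In the YES case, let $X^*$ and $Y^*$ consist of the tuples that meet $S$. Their measures are $1-(1-\rho^2\delta)^R$ and $1-(1-\delta)^R$, as required. Exclude the event that one of the last $R-R'$ entries lies in $S$, or that one of the sampled edges leaves $S$. Its probability is $O((\tau+\eta')\lambda+\delta)$. Outside this event, $x\in X^*$ implies $y\in Y^*$. Also, $y\in Y^*$ implies $y'\in Y^*$ unless the first entry of $y$ in $S$ was resampled, which has probability $1-r$ given $y$.

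In the NO case, sets of probability at most $M/R$ do not contain $\bot$. They have measure at most $M'\delta/2$ in $H$. Any two of them lie in a common set of measure between $\delta/M'$ and $M'\delta$. Their joint probability is therefore at most
$$\eta'M'\delta+(M/R)^2\le\eta/R.$$
Thus (7) holds for both pairs, and Lemma 6 gives the claim. □

## 5. Optimality of the approximation factors

We describe instances with a probability measure on the vertices and with loops allowed. To obtain an ordinary instance, replace each vertex by many copies, in number nearly proportional to its measure. Spread the weight of each edge evenly over the corresponding pairs of distinct copies.

Up to negligible errors, sets of $sn$ vertices then correspond to $[0,1]$-valued functions $f$ of mean $s$. The loss is computed by selecting the two ends of an edge independently, with probabilities given by $f$. Negligible errors in the mean are removed by size adjusting. Real parameters are replaced by close rational numbers.

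### 5.1. MAX-k-VERTEX-COVER

We use Theorem 3.1 of Austrin and Stanković (2019), with correlation $-q/(1-q)$ for a fixed $q<\frac12$. It concerns a graph $H$ with probability measures on its vertices and edges. Under the UGC, the following cases are NP-hard to distinguish.

- YES: Some set of measure $q$ induces negligible weight.
- NO: Every set of measure $x$ induces weight at least $\Gamma_{-q/(1-q)}(x)$, up to a negligible error.

Their soundness proof uses only that the indicator of the set takes values in $[0,1]$. So the NO case also holds for $[0,1]$-valued functions of mean $x$. By Lemma 3(b), its bound is at least $x^{2+2q/(1-2q)}$. Put
$$q=\frac{z_0}{2L},\qquad w=\frac sq,\qquad\Lambda=(L/s)^{2q/(1-2q)}=e^{z_0+o(1)} .$$

Give the vertices of $H$ total measure $w$, and add one vertex of measure $1-w$. Start with the product measure as the edge weights, so that every function of mean $s$ has loss exactly $s^2$. Now delete the edges inside $H$, which have weight $w^2$. In their place insert the edges of $H$, with total weight $\Lambda w^2$. The total weight becomes
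$$Z=1+(\Lambda-1)w^2=1+(\kappa+o(1))s^2L^2 .$$

In the YES case, the given set has measure $wq=s$ and negligible loss.

In the NO case, let $f$ have mean $s$, and mean $x$ on $H$. Then
$$Z\cdot\mathrm{loss}(f)\ge s^2+w^2x^2\big(\Lambda x^{2q/(1-2q)}-1\big).$$
The last term is non-negative for $x\ge s/L$. For smaller $x$ it is at least $-w^2s^2/L^2=-O(s^4)$. Hence $\mathrm{loss}(f)\ge s^2-(\kappa+o(1))s^4L^2$. This proves Theorem 1(a).

### 5.2. MAX-k-DENSE-SUBGRAPH

Use the space $Y$ and the edges $(y,y')$ of Lemma 2, with $\beta=s$ and $r=1-\epsilon$, where $\epsilon=2\ln L/L$.

In the YES case the loss is at most $s+\epsilon s$. In the NO case, Lemma 3(b) shows that it is at least
$$2s-s^{2/(2-\epsilon)}\ge2s-s/L.$$
The ratio of the two values is at most $1-s+\epsilon s+s/L+O(s^2)$. This proves Theorem 1(b).

### 5.3. MAX-k-UNCUT

Apply Lemma 2 with $\beta=\frac12$ and $r=1-s$. Give $Y$ measure $2s$, and give its edges total weight $W=C\sqrt s$, where $C$ is a large absolute constant. Add a vertex of measure $1-2s$ with a loop of weight 1. We state losses before division by the total weight $1+W$.

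In the YES case, $Y^*$ has measure $s$ and loss $O(s^{3/2})$.

In the NO case, suppose that $f$ has mean $x$ on $Y$ and value $z$ at the new vertex. Then $x\le\frac12$ and $s(1-2x)\le z\le2s$. By Lemma 3(d), $x-\Gamma_{1-s}(x)=\Omega(x\sqrt s)$. For large $C$ the loss is therefore at least
$$2z(1-z)+2W(x-\Gamma_{1-s}(x))\ge2s(1-2x)(1-2s)+4sx\ge2s-4s^2 .$$
The ratio of the two values is at most
$$\frac{1+W-2s+4s^2}{1+W-O(s^{3/2})}=1-2s+O(s^{3/2}).$$
This proves Theorem 1(c).

### 5.4. MAX-k-DIRECTED-UNCUT

Apply Lemma 2 with $\rho=\ln L/(6L)$ and $r=1-\rho^2$. Give $X$ measure $1-2s$ and $Y$ measure $2s$. Choose $\beta$ so that
$$(1-2s)\big(1-(1-\beta)^{\rho^2}\big)+2s\beta=s .$$
Since $1-(1-\beta)^{\rho^2}\ge\rho^2\beta$, we have $\beta\le2s/\rho^2$. The edges $x\to y$ get total weight 1. The edges $y\to y'$ get total weight $W=Cs/\rho$, where $C$ is a large absolute constant. Again we state losses before normalization.

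In the YES case, $X^*\cup Y^*$ has measure $s$ and loss at most $W\rho^2\beta=O(s^2/\rho)$.

In the NO case, let $f$ have mean $u$ on $X$ and mean $z$ on $Y$. Then $z\le\frac12$ and $s(1-2z)\le u\le2s$. The loss is at least
$$s-2sz-\Gamma_\rho(2s,z)+W\big(z-\Gamma_{1-\rho^2}(z)\big). \tag{9}$$

If $z\le s^2$, this is at least $s-2s^2$. Otherwise put $b=\sqrt{2\ln(1/z)}$, so that $1\le b\le2\sqrt L$. The convex function $b\mapsto e^{\rho\sqrt{2L}\,b}$ equals 1 at $b=0$ and is at most $\sqrt L$ at $b=2\sqrt L$. Lemma 3(b) therefore gives
$$\Gamma_\rho(2s,z)\le2sz(1+b/2)\le3szb .$$
Since $\rho b\le1$, Lemma 3(d) shows that the last term of (9) is $\Omega(Wz\rho b)=\Omega(Cszb)$. For large $C$ it is at least $5szb$, and then (9) is at least $s$.

The ratio of the two values is thus at most
$$\frac{1+W-s+2s^2}{1+W-O(s^2/\rho)}=1-s+O\Big(\frac{s^2L}{\ln L}\Big).$$
This proves Theorem 1(d) and completes the proof of the Main Theorem. □

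## 6. Questions and open problems

- What are the leading constants in Theorem 1(c) and (d)?
- For which $\sigma$ is the hardness curve of Austrin and Stanković for MAX-k-VERTEX-COVER tight? By Section 5.1, it is not tight when $\sigma$ is sufficiently close to 1.
- Can the gains in (b)–(d) be reached without the Lasserre hierarchy?
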